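\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{A Short Proof of the Recovery Guarantee for PU Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In positive-unlabeled (PU) matrix completion, a matrix $M$ of bounded nuclear norm is quantized to bits, and only some of the ones are revealed. The main theorem of Hsieh, Natarajan and Dhillon bounds the error with which their shifted matrix completion estimator recovers $M$. We give a self-contained proof of about one page. It applies Markov's inequality to a single exponential moment, and then Jensen's inequality to an average of random rank-one matrices. It needs no spectral norm estimate, no net, no symmetrization and no concentration inequality for suprema. It gives the theorem for all values of the parameters, with the explicit constant $C=5$ and a smaller confidence term. We also examine the companion result for biased matrix completion. That result is immediate when the nuclear norm bound is held fixed, and false when read uniformly in that bound. Our argument gives a corrected uniform version.
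\end{abstract}

\section{Introduction}
A social network records who is linked to whom, but a missing link may be either absent or unreported. \citet{HND} modeled data of this kind as PU matrix completion. An unknown matrix $M\in[0,1]^{m\times n}$ with $\|M\|_*\le t$ generates a 0-1 matrix $Y$, and each of the $s$ ones of $Y$ is hidden with probability $\rho$. Their main theorem (Main Result 1, Theorem 4 of the arXiv version) says that the shifted matrix completion estimator $\hat X$ satisfies
\begin{equation}\label{eq:hnd1}
\frac{1}{mn}\|\hat X-M\|_F^2\le 6\frac{\sqrt{\log(2/\delta)}}{\sqrt{mn}\,(1-\rho)}+2Ct\frac{\sqrt n+\sqrt m+\sqrt[4]{s}}{(1-\rho)mn}
\end{equation}
with probability at least $1-\delta$, where $C$ is an absolute constant.

The difficulty is that the error $\hat X-M$ depends on the noise. The arguments we know deal with this in two stages. They bound an expected supremum over the nuclear norm ball by the spectral norm of a random matrix, and then show that the supremum concentrates. We replace both stages by one observation. Every matrix in the nuclear norm ball is the mean of a bounded random rank-one matrix, whose factors have density at most $2^{m+n}$ with respect to one fixed distribution. Averaging independent copies makes the variance small. It is therefore enough to control the noise \emph{on average} over a fixed distribution, and Markov's inequality does that. The paper contains the following results.
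\begin{enumerate}
\item We prove \eqref{eq:hnd1} from first principles, with $C=5$ and without the term $\sqrt[4]{s}$. Up to constants, our confidence term is the square of the one in \eqref{eq:hnd1} (Theorem~\ref{thm:shift}).
\item We show that the companion bound for thresholded observations (Main Result 2 of \citealp{HND}) holds for fixed $t$, but that no estimator attains it uniformly in $t$ (Proposition~\ref{prop:hard}). The lemma behind Theorem~\ref{thm:shift} gives a uniform replacement (Theorem~\ref{thm:bias}).
\end{enumerate}

\paragraph{Outline of the paper.}
Section~\ref{sec:settings} fixes the two observation models and states the hardness result. Section~\ref{sec:guarantees} recalls the estimators and states the guarantees. The proofs are in Appendix~\ref{sec:proofs}. The entire proof of \eqref{eq:hnd1} is in Appendices~\ref{app:lemma} and~\ref{app:shift}.

\paragraph{Related Work.}
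The proof of \citet{HND} combines an unbiased loss, McDiarmid's inequality, symmetrization, the contraction principle and the spectral norm bound of \citet{Latala}. The theorem is restated by \citet{HSS}; we know of no later paper devoted to its proof.

The shortest route we can assemble from existing work follows the analysis of related estimators by \citet{KLT} and \citet{MD}. Optimality of $\hat X$ bounds the squared error by its inner product with the noise, and trace duality then brings in the spectral norm of the noise. Two further results are needed. The first is a logarithm-free bound on that norm, usually proved by constructing nets, comparing the norm with a maximum over the nets, and taking a union bound \citep[Section 4.4]{Vershynin}. The second is a concentration inequality such as McDiarmid's. A tail bound for the spectral norm alone multiplies $\sqrt{\log(1/\delta)}$ by $t$, and so does not give \eqref{eq:hnd1} for all $t$ and $\delta$. We keep the optimality step of this route and use neither of the two results.

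The devices we use instead are known. Replacing a point of a convex hull by an average of independent samples is Maurey's method \citep{Pisier}. \citet{Bellec} uses it, through localized Gaussian widths, to bound the error of least squares over the convex hull of finitely many points; his bounds have the same general shape as our Lemma~\ref{lem:key}. Replacing a net by a change of measure is the PAC-Bayesian method, applied to matrices by \citet{CG}. Our use of a small ball inside a larger one is taken from \citet[Section 2.1]{Zhivotovskiy}, who bounds spectral norms this way; it is the closest precedent for our argument. \citet{LSM} apply a PAC-Bayesian bound to averages of independent samples, in the setting of voting classifiers. Keeping a negative quadratic term in the exponent is familiar from offset complexities \citep{LRS}. What we add is the combination of these devices into a direct proof of \eqref{eq:hnd1}.

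\section{Problem Settings}\label{sec:settings}
Both settings are due to \citet{HND}. The unknown matrix $M\in\R^{m\times n}$ satisfies $\|M\|_*\le t$ and gives rise to $Y\in\{0,1\}^{m\times n}$. The observation $A$ is obtained by turning each one of $Y$ into a zero with probability $\rho\in[0,1)$. As in their proofs, the entries are treated independently. We write $p=1-\rho$ and $\ip XZ=\sum_{i,j}X_{ij}Z_{ij}$. Throughout, $\delta\in(0,1)$ and logarithms are natural.

\citet{HND} think of $t$ as fixed when they discuss rates. We allow every $t$ and keep all constants absolute. This matters for dense matrices, since the all-ones matrix already has nuclear norm $\sqrt{mn}$.

\subsection{Non-deterministic setting}
Here $M\in[0,1]^{m\times n}$, and the $Y_{ij}$ are independent with $P(Y_{ij}=1)=M_{ij}$. Thus $A$ has independent 0-1 entries and $\E A=pM$. The task is to estimate $M$.

\subsection{Deterministic setting}
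Here $Y_{ij}=I(M_{ij}>q)$ for a threshold $q$. Thus $A$ has independent 0-1 entries and $\E A=pY$. The task is to estimate $Y$, and the error $R(\hat Y)$ of a 0-1 matrix $\hat Y$ is the fraction of entries in which it differs from $Y$.

\paragraph{Hardness of recovering $Y$:}
Two obstacles limit any guarantee in this setting. A nuclear norm bound on $M$ may say nothing about $Y$, and a small $p$ may hide whole blocks of $Y$.

\begin{proposition}\label{prop:hard}
Let $m=n\ge2$ and $q=1/2$, and let $\hat Y$ be any 0-1 matrix computed from $A$.
\begin{enumerate}
\item[(a)] If $p=1/2$, there is an $M$ with $\|M\|_*\le n$ for which $\E R(\hat Y)\ge1/4$.
\item[(b)] If $n$ is a square and $p=n^{-1/2}$, there is a 0-1 matrix $M=Y$ with $\|M\|_*\le n^{5/4}$ for which $\E R(\hat Y)\ge1/8$.
\end{enumerate}
\end{proposition}

\section{Recovery Guarantees for PU Matrix Completion}\label{sec:guarantees}

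\subsection{Shifted Matrix Completion (ShiftMC)}
Let $\X=\{X\in[0,1]^{m\times n}:\|X\|_*\le t\}$. The estimator in \eqref{eq:hnd1} minimizes $\sum_{i,j}\tilde\ell(X_{ij},A_{ij})$ over $\X$, where $\tilde\ell(x,0)=x^2$ and $\tilde\ell(x,1)=((x-1)^2-\rho x^2)/p$. (\citealp{HND} also write it in Lagrangian form; their proof concerns the constrained form used here.) As they note, $\tilde\ell(x,a)-(x-a/p)^2$ does not depend on $x$, so
\begin{equation}\label{eq:shift}
\hat X=\argmin_{X\in\X}\|A-pX\|_F^2 .
\end{equation}
The optimality condition for \eqref{eq:shift} says that the scaled error $\Delta=p(\hat X-M)$ is strongly correlated with the noise. The following lemma shows that any such matrix of bounded nuclear norm is small.

\begin{lemma}\label{lem:key}
Let $A$ be a random $m\times n$ matrix with independent 0-1 entries, let $W=A-\E A$, and let $T\ge0$. With probability at least $1-\delta$, every matrix $\Delta$ with $\|\Delta\|_*\le T$ and $\|\Delta\|_F^2\le\ip W\Delta$ satisfies
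\[
\|\Delta\|_F^2\le 5T\sqrt{m+n}+\tfrac12\log(1/\delta).
\]
\end{lemma}

Taking $T=2pt$ gives the main theorem.

\begin{theorem}[Main Result]\label{thm:shift}
In the non-deterministic setting, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\frac1{mn}\|\hat X-M\|_F^2\le\frac{10\,t\sqrt{m+n}}{(1-\rho)mn}+\frac{\log(1/\delta)}{2(1-\rho)^2mn}.
\end{equation}
On the same event, \eqref{eq:hnd1} holds with $C=5$.
\end{theorem}

\subsection{Biased Matrix Completion (BiasMC)}
For the deterministic setting, \citet{HND} take $\alpha=(1+\rho)/2$ and
\begin{equation}\label{eq:bias}
\hat X=\argmin_{\|X\|_*\le t}\ \alpha\sum_{A_{ij}=1}(X_{ij}-1)^2+(1-\alpha)\sum_{A_{ij}=0}X_{ij}^2,
\qquad \hat Y_{ij}=I(\hat X_{ij}>q).
\end{equation}
Their Main Result 2 (Theorem 5 of the arXiv version) asserts that, with probability at least $1-\delta$,
\begin{equation}\label{eq:hnd2}
R(\hat Y)\le\frac{2\eta}{1+\rho}\left(Ct\frac{\sqrt n+\sqrt m+\sqrt[4]s}{mn}+3\frac{\sqrt{\log(2/\delta)}}{\sqrt{mn}\,(1-\rho)}\right),
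\qquad \eta=\max\Big(\frac1{q^2},\frac1{(1-q)^2}\Big).
\end{equation}

For fixed $t$ this needs no probability. Wherever $\hat Y_{ij}\ne Y_{ij}$, one of $|\hat X_{ij}|$ and $|M_{ij}|$ is at least $|q|$, so
\[
mn\,R(\hat Y)\le(\|\hat X\|_F^2+\|M\|_F^2)/q^2\le2\eta t^2 .
\]
Hence \eqref{eq:hnd2} always holds with $C=t$, and it holds with $C=2$ as soon as $\sqrt m+\sqrt n\ge t$.

No absolute constant $C$ works for all $t$, however. With $m=n$, $q=1/2$ and $\delta=1/n$, the bound \eqref{eq:hnd2} would give $\E R(\hat Y)=O\big(tn^{-3/2}+\sqrt{\log n}/(pn)\big)$. This tends to zero in both cases of Proposition~\ref{prop:hard}, a contradiction. In view of case (a) we put the nuclear norm bound on $Y$. By case (b), the first term must then still depend on $p$.

\begin{theorem}\label{thm:bias}
In the deterministic setting, let $\kappa=\frac{1+\rho}{1+2\rho}\in(\frac23,1]$, and suppose that $\|Y\|_*\le t$ and $0<q<\kappa$. With probability at least $1-\delta$, the estimator \eqref{eq:bias} satisfies
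\[
R(\hat Y)\le\max\Big(\frac1{q^2},\frac1{(\kappa-q)^2}\Big)\left(\frac{10\,t\sqrt{m+n}}{(1-\rho)mn}+\frac{\log(1/\delta)}{2(1-\rho)^2mn}\right).
\]
\end{theorem}

The number $\kappa$ appears because the expectation of the objective in \eqref{eq:bias} is minimized at $\kappa Y$.

\section{Conclusions}
The guarantee for shifted matrix completion follows from the singular value decomposition, the moment generating function of a single bit, and the inequalities of Markov and Jensen. The distribution of the noise enters only through \eqref{eq:mgf} below, so Lemma~\ref{lem:key} holds for any noise satisfying that inequality, independent or not. We have not tried to optimize the dependence on $1-\rho$, and we have not treated the inductive extensions of \citet{HND}.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lemma}
\begin{proof}
Put $d=m+n$. If $T\le5\sqrt d$, then $\|\Delta\|_F^2\le T^2\le5T\sqrt d$ and we are done. Otherwise let $k=\lceil 8T/\sqrt d\,\rceil$, so that $k\le8.2\,T/\sqrt d$.

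\emph{The event.} A 0-1 variable $\xi$ satisfies $\log\E e^{x(\xi-\E\xi)}\le x^2/8$ \citep{Hoeffding}. Indeed, the left side and its derivative vanish at $x=0$, and its second derivative is the variance of a tilted 0-1 variable, hence at most $1/4$. By independence, every fixed matrix $Z$ satisfies
\begin{equation}\label{eq:mgf}
\E\,e^{g(Z)}\le1,\qquad\text{where } g(Z)=4\ip WZ-2\|Z\|_F^2 .
\end{equation}
Let $B\subset\R^d$ be the product of the Euclidean unit balls of $\R^m$ and $\R^n$, and let $\mu$ be the uniform distribution on $B^k$. For $\theta=(u_l,v_l)_{l\le k}\in B^k$ put
\[
Z_\theta=\frac1k\sum_{l=1}^k4T\,u_lv_l^\top .
\]
By \eqref{eq:mgf}, the integral $\int e^{g(Z_\theta)}d\mu(\theta)$ has expectation at most $1$. By Markov's inequality it is at most $1/\delta$ with probability at least $1-\delta$. Fix any $A$ for which this holds, and any $\Delta$ as in the statement. From now on, expectations refer only to the auxiliary variables defined next.

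\emph{Writing $\Delta$ as a mean.} Take a singular value decomposition $\Delta=\sum_r\sigma_ra_rb_r^\top$. Let $(a,b)$ equal $(a_r,b_r)$ with probability $\sigma_r/T$, and $(0,0)$ with the remaining probability. Let $(u,v)$ be the midpoint of $(a,b)$ and an independent uniform point of $B$. The two components of that uniform point are independent and centered, so
\[
\E[4T\,uv^\top]=\E[T\,ab^\top]=\Delta .
\]
Given $(a,b)$, the point $(u,v)$ is uniform on a half-size copy of $B$, which lies in $B$ by convexity. So its density with respect to the uniform distribution on $B$ is at most $2^d$, and this remains true after averaging over $(a,b)$.

Let $\theta$ consist of $k$ independent copies of $(u,v)$. Its density with respect to $\mu$ is at most $2^{kd}$. Also, $Z_\theta$ is an average of $k$ independent matrices with mean $\Delta$ and Frobenius norm at most $4T$. Hence $\E Z_\theta=\Delta$ and $\E\|Z_\theta\|_F^2\le\|\Delta\|_F^2+16T^2/k$.

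\emph{Conclusion.} We use, in order, these two moments together with $\ip W\Delta\ge\|\Delta\|_F^2$, then Jensen's inequality, then the density bound and the choice of $A$:
\[
2\|\Delta\|_F^2-\frac{32T^2}{k}\ \le\ \E\,g(Z_\theta)\ \le\ \log\E\,e^{g(Z_\theta)}\ \le\ \log\frac{2^{kd}}{\delta}.
\]
By the choice of $k$, this gives $\|\Delta\|_F^2\le(2+4.1\log2)\,T\sqrt d+\frac12\log(1/\delta)$, and $2+4.1\log2<5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}}\label{app:shift}
\begin{proof}
Let $W=A-pM$ and $\Delta=p(\hat X-M)$, so that $\|\Delta\|_*\le2pt$. The set $\X$ is convex and contains $M$. So the derivative of the objective \eqref{eq:shift} at $\hat X$ in the direction $M-\hat X$ is nonnegative, that is,
\[
0\le\ip{A-p\hat X}{\Delta}=\ip W\Delta-\|\Delta\|_F^2 .
\]
Apply Lemma~\ref{lem:key} with $T=2pt$ and divide by $p^2mn$ to obtain \eqref{eq:main}.

Let $y$ be the last term of \eqref{eq:main}. The left side of \eqref{eq:main} is at most $1$, so $y$ can be replaced by
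\[
\min(1,y)\le\sqrt y\le\frac{\sqrt{\log(2/\delta)}}{p\sqrt{mn}} .
\]
Since $\sqrt{m+n}\le\sqrt m+\sqrt n$, we obtain \eqref{eq:hnd1} with $C=5$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}
\begin{proof}
Put $w_{ij}=1+\rho$ if $A_{ij}=1$, and $w_{ij}=p$ otherwise. The objective in \eqref{eq:bias} is $\frac12\sum_{i,j}w_{ij}(X_{ij}-A_{ij})^2$. With $W=A-pY$ we have
\[
w_{ij}(A_{ij}-\kappa Y_{ij})=\kappa W_{ij},
\]
because both sides equal $0$, $-\kappa p$ and $\kappa\rho$ when $(Y_{ij},A_{ij})$ is $(0,0)$, $(1,0)$ and $(1,1)$, respectively. Let $D=\hat X-\kappa Y$. Since $w_{ij}\ge p$ and $\kappa Y$ is feasible, the optimality condition at $\hat X$ gives
\[
p\|D\|_F^2\le\sum_{i,j}w_{ij}D_{ij}^2\le\sum_{i,j}w_{ij}(A_{ij}-\kappa Y_{ij})D_{ij}=\kappa\ip WD .
\]
So Lemma~\ref{lem:key} applies to $\Delta=pD/\kappa$ with $T=2pt/\kappa$. As $\kappa\le1$, with probability at least $1-\delta$,
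\[
\|D\|_F^2\le\frac{10\,t\sqrt{m+n}}{p}+\frac{\log(1/\delta)}{2p^2}.
\]
Every entry with $\hat Y_{ij}\ne Y_{ij}$ has $|D_{ij}|\ge\min(q,\kappa-q)$, and the claim follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hard}}
\begin{proof}
Let $h$ divide $n$. Cut each row into blocks of $h$ consecutive entries, and form $Y$ by filling each block with copies of its own independent fair bit. Fix an entry and condition on $A$ outside its block. Consider the value that $\hat Y$ gives this entry when $A$ vanishes on the block. If the value is $1$, it is wrong whenever the bit is $0$, which has probability $1/2$. If the value is $0$, it is wrong whenever the bit is $1$ and the whole block is hidden, which has probability $\rho^h/2$. Averaging over the entries, we find a fixed $Y$ of this form with $\E R(\hat Y)\ge\rho^h/2$. This $Y$ has rank at most $n/h$, so $\|Y\|_*\le\sqrt{n/h}\,\|Y\|_F\le n\sqrt{n/h}$.

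For (a), take $h=1$ and $M_{ij}=\frac12+Y_{ij}/n^2$. Thresholding $M$ gives $Y$, and $\|M\|_*\le n/2+n^{-1/2}\le n$. For (b), take $h=\sqrt n\ge2$ and $M=Y$. Then $\|M\|_*\le n^{5/4}$ and $\rho^h=(1-1/h)^h\ge1/4$.
\end{proof}

\end{document}
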